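# A short convergence proof for the randomized row iterative method and its extension

Claude

*Autonomous unpublished manuscript*

**Summary**

Wu and Xiang bounded the noise error of the randomized row iterative (RRI) method and the mean squared error of its extended version (ERRI), for discrete and for Gaussian sampling. We derive all four bounds from one inequality, obtained by expanding a square. The proof needs no auxiliary iterate, no orthogonal decomposition, and no convergence theorem for consistent systems. It applies to any distribution of independently drawn sketches with a finite noise constant. The ERRI bound is proved when the initial errors lie in the subspaces in which the iteration moves. Some such condition is needed, because the published statement fails for certain weight matrices and sketches. We determine exactly when the bound holds, and prove it in all of those cases.

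**KEYWORDS**

convergence analysis, extended randomized row iterative method, least squares, semiconvergence, sketch-and-project

## 1 | INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ be nonzero and let $\mathbf b\in\mathbb R^m$. We are concerned with the possibly inconsistent linear system

$$A\mathbf x=\mathbf b. \tag{1}$$

In tomography, such systems are often solved by methods that use a few rows at a time.$^{1}$ With noisy data the iterates first improve and are later limited by propagated noise, a behavior known as semiconvergence. Strohmer and Vershynin$^{2}$ proved linear convergence of the randomized Kaczmarz method for consistent systems, and Needell$^{3}$ estimated the effect of noise. Gower and Richtárik$^{4}$ replaced the random row by a random sketch, which gives the following scheme.

**The RRI method.** *Fix a symmetric positive definite $G\in\mathbb R^{n\times n}$ and a random matrix $\Omega$ with $m$ rows. Starting from $\mathbf x^{(0)}$, compute*

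$$\mathbf x^{(k)}=\mathbf x^{(k-1)}+GA^TW_k(\mathbf b-A\mathbf x^{(k-1)}),\qquad k=1,2,\dots, \tag{2}$$

*where $W_1,W_2,\dots$ are independent copies of*

$$W=\Omega(\Omega^TAGA^T\Omega)^\dagger\Omega^T. \tag{3}$$

To reach a least squares solution, Zouzias and Freris$^{5}$ coupled the Kaczmarz iteration with a second one that removes the inconsistent part of $\mathbf b$. Du$^{6}$ obtained a tight bound for a variant of their method. Wu and Xiang$^{7}$ carried this construction over to (2) and called it the ERRI method. Their main result, Theorem 3 of Reference 7, bounds its mean squared error under discrete sampling. Their Theorem 4 is the Gaussian counterpart, and their Theorems 1 and 2 bound the noise error of (2).

The simplest earlier argument known to us is the one in Reference 6, which Reference 7 follows. It first proves a contraction estimate for the second iteration. It then introduces an auxiliary iterate computed from exact data, shows that this iterate splits the error into orthogonal parts, and estimates each part, one of them by the theory for consistent systems. The same splitting is used in Reference 8. When the steps are not projections, orthogonality is lost, and Du, Si, and Sun$^{9}$ use Young's inequality in its place. For Gaussian sampling, Reference 7 gives separate proofs based on products of random matrices and the matrix integrals of Xiang and Zhang.$^{10}$

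We show that the splitting is unnecessary. If the squared error is expanded without being split, the cross terms combine into a difference of two squares. The resulting inequality (5) handles the noise error and both halves of the ERRI step, for every sampling distribution. It uses only the relation $WAGA^TW\preceq W$, so the steps need not be projections. The whole proof of the main bound consists of (5), Lemma 1, and the two substitutions in Theorem 2.

For projections, (5) is an identity, and we do not claim that identity as new. It is equivalent to the Pythagorean splitting in References 3 and 5-7. It is displayed for a single sketch vector in Section 3 of Reference 8, where it is deduced from orthogonality. It is also a form of the energy conservation relation of adaptive filtering; see Shin and Sayed.$^{11}$ For consistent systems, the matrix $W$ and the rate $\rho$ below are standard.$^{4,12}$ Our contribution is to obtain the estimate without orthogonality and to reduce the whole analysis to it.

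One correction is necessary. With the rates defined through smallest nonzero eigenvalues, Theorem 3 of Reference 7 is false for some data that its hypotheses allow. We prove its inequality, with the same constants, under the conditions (14) on the initial errors. These are automatic under the positive definiteness invoked in that paper. We then give a necessary and sufficient condition, so that no valid instance of the original statement is lost.

Section 2 proves the basic lemma and the noise error bounds, and Section 3 treats the ERRI method. Section 4 contains a counterexample and an application to steps that are not projections. Section 5 concludes.

We write $\mathcal R(M)$, $\mathcal N(M)$, and $M^\dagger$ for the range, null space, and Moore-Penrose inverse of $M$. For $M\succeq0$, we put $\|\mathbf v\|_M^2=\mathbf v^TM\mathbf v$, and $\lambda_{\min}(M)$ and $\lambda_{\max}(M)$ are the extreme *nonzero* eigenvalues, as in Reference 7. Finally, $\mathbf x_{\rm LS}=A^\dagger\mathbf b$, $\mathbf b_R=A\mathbf x_{\rm LS}$, and $\mathbf b_N=\mathbf b-\mathbf b_R$, so that $A^T\mathbf b_N=0$. Initial guesses are deterministic, and relations between random quantities hold almost surely.

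## 2 | SEMICONVERGENCE OF THE RRI METHOD

Since $M^\dagger MM^\dagger=M^\dagger$, the matrix (3) satisfies

$$W\succeq0,\qquad WAGA^TW\preceq W, \tag{4}$$

with equality in the second relation. Lemma 1 and Theorems 1 and 2 use no other property of $W$.

For any $\mathbf e\in\mathbb R^n$ and $\mathbf d\in\mathbb R^m$, expanding the square and applying (4) gives

$$
\begin{aligned}
\|\mathbf e+GA^TW(\mathbf d-A\mathbf e)\|_{G^{-1}}^2
&\le\|\mathbf e\|_{G^{-1}}^2+2(A\mathbf e)^TW(\mathbf d-A\mathbf e)+\|\mathbf d-A\mathbf e\|_W^2\\
&=\|\mathbf e\|_{G^{-1}}^2-\|A\mathbf e\|_W^2+\|\mathbf d\|_W^2 .
\end{aligned} \tag{5}
$$

Taking $\mathbf d=0$ shows that $A^TWA\preceq G^{-1}$. We may therefore define

$$V=E[A^TWA],\qquad \mathcal S=\mathcal R(GV),\qquad \rho=1-\lambda_{\min}(G^{1/2}VG^{1/2})\in[0,1). \tag{6}$$

We exclude the case $V=0$, in which the iteration never moves.

**Lemma 1.** *Let $\mathbf e^{(0)}\in\mathcal S$ and*

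$$\mathbf e^{(k)}=\mathbf e^{(k-1)}+GA^TW_k(\mathbf d^{(k)}-A\mathbf e^{(k-1)}), \tag{7}$$

*where $W_k$ is a copy of $W$ independent of $(\mathbf e^{(k-1)},\mathbf d^{(k)})$. Then $\mathbf e^{(k)}\in\mathcal S$ and*

$$E[\|\mathbf e^{(k)}\|_{G^{-1}}^2]\le\rho^k\|\mathbf e^{(0)}\|_{G^{-1}}^2+\sum_{j=1}^k\rho^{k-j}E[\|\mathbf d^{(j)}\|_{W_j}^2]. \tag{8}$$

*Proof.* If $V\mathbf y=0$, then $E[\|A\mathbf y\|_W^2]=0$, so $WA\mathbf y=0$. Applying this to a basis of $\mathcal N(V)$ gives

$$\mathcal N(V)\subseteq\mathcal N(WA),\quad\text{that is,}\quad\mathcal R(GA^TW)\subseteq\mathcal S. \tag{9}$$

Hence $\mathbf e^{(k)}\in\mathcal S$. For fixed $\mathbf e\in\mathcal S$, the vector $G^{-1/2}\mathbf e$ lies in the range of $G^{1/2}VG^{1/2}$, so $E[\|A\mathbf e\|_W^2]=\mathbf e^TV\mathbf e\ge(1-\rho)\|\mathbf e\|_{G^{-1}}^2$. Taking expectations in (5), first over $W_k$, yields

$$E[\|\mathbf e^{(k)}\|_{G^{-1}}^2]\le\rho\,E[\|\mathbf e^{(k-1)}\|_{G^{-1}}^2]+E[\|\mathbf d^{(k)}\|_{W_k}^2],$$

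and (8) follows by induction. ∎

Run (2) twice with the same initial guess and sketches, once with $\mathbf b$ and once with $\mathbf b_R$. The difference $\mathbf e_N^{(k)}$ of the two iterates is the noise error.

**Theorem 1.** *Suppose that $\nu=E[\|\mathbf b_N\|_W^2]$ is finite. Then, for $k=1,2,\dots$,*

$$E[\|\mathbf e_N^{(k)}\|_{G^{-1}}^2]\le\nu\sum_{j=0}^{k-1}\rho^j\le\frac{\sqrt k}{\sqrt{1-\rho}}\,\nu. \tag{10}$$

*Proof.* Apply Lemma 1 with $\mathbf e^{(0)}=0$ and $\mathbf d^{(k)}=\mathbf b_N$. The sum is at most $k$ and at most $1/(1-\rho)$, hence at most their geometric mean. ∎

It remains to express the constants in the terms of Reference 7.

### 2.1 | Discrete sampling

Let $\Omega=\Omega_i$ with probability $p_i>0$, for $i=1,\dots,r$. Put $\boldsymbol\Omega=[\Omega_1,\dots,\Omega_r]$, and let $D$ be block diagonal with blocks $\big(p_i(\Omega_i^TAGA^T\Omega_i)^\dagger\big)^{1/2}$. Then

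$$E[W]=(\boldsymbol\Omega D)(\boldsymbol\Omega D)^T,\qquad \mathcal S=\mathcal R(GA^T\boldsymbol\Omega). \tag{11}$$

For the second equality, note that $\Omega_i^TA$ and $\Omega_i^TAGA^T\Omega_i$ have the same range. Hence $\mathbf y^TV\mathbf y=0$ exactly when $\Omega_i^TA\mathbf y=0$ for every $i$.

Thus $\nu=\|(\boldsymbol\Omega D)^T\mathbf b_N\|^2$, and $\rho$ is the rate $\tilde\rho_d$ of Reference 7. Estimate (10) is Theorem 1 of that paper, without its rank assumption.

### 2.2 | Gaussian sampling

Let $\kappa$ be the ratio of $\lambda_{\max}$ to $\lambda_{\min}$ for $G^{1/2}A^TAG^{1/2}$. As in Reference 10, we combine a bound by the largest eigenvalue with the symmetry of the Gaussian distribution.

**Lemma 2.** *Let $W$ be given by (3), where $\Omega$ is $m\times q$ with independent standard normal entries and $1\le q\le m$. Then $\mathcal S=\mathcal R(GA^T)$ and $\rho\le1-q/(m\kappa)$.*

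*Proof.* Put $\lambda=\lambda_{\max}(AGA^T)$ and $\Pi=\Omega\Omega^\dagger$. Given $\mathbf y$, let $\mathbf s=GA^TWA\mathbf y$. Since $\Omega^TA$ and $\Omega^TAGA^T\Omega$ have the same range, $\Omega^TA\mathbf s=\Omega^TA\mathbf y$. Therefore

$$\|\Pi A\mathbf y\|^2=\|\Pi A\mathbf s\|^2\le\lambda\|\mathbf s\|_{G^{-1}}^2=\lambda\|A\mathbf y\|_W^2 .$$

Orthogonal invariance and $\operatorname{Tr}\Pi=q$ give $E[\Pi]=(q/m)I_m$, so $V\succeq qA^TA/(m\lambda)$. It follows that $\mathcal N(V)=\mathcal N(A)$, and both claims follow from (6). ∎

If the block size is itself random, the same proof works with its mean in place of $q$. An improvement of the rate with the block size is known; see References 13 and 14 for finer estimates.

Theorem 1 now gives the bound $\sqrt{m\kappa/q}\,\sqrt k\,\nu$, which implies Theorem 2 of Reference 7. That paper retains the symbol $\boldsymbol\Omega D$ in its Gaussian statements, although it defines $D$ only for discrete sampling. We read $(\boldsymbol\Omega D)(\boldsymbol\Omega D)^T$ as $E[W]$, as its proofs do. If the resulting constant is infinite, the bound is trivial.

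## 3 | CONVERGENCE OF THE EXTENDED RRI METHOD

### 3.1 | The iteration

A tilde marks the quantities in (3) and (6) formed from $A$, a weight $\tilde G$, and a sketch $\tilde\Omega$. A hat marks those formed from $A^T$, a weight $\hat G$, and a sketch $\hat\Omega$. Both weights are symmetric positive definite.

**The ERRI method.** *Starting from $\mathbf x^{(0)}$ and $\mathbf z^{(0)}$, compute for $k=1,2,\dots$*

$$\mathbf z^{(k)}=\mathbf z^{(k-1)}-\hat GA\hat W_kA^T\mathbf z^{(k-1)}, \tag{12}$$

$$\mathbf x^{(k)}=\mathbf x^{(k-1)}+\tilde GA^T\tilde W_k(\mathbf b-\mathbf z^{(k)}-A\mathbf x^{(k-1)}), \tag{13}$$

*where the $\hat W_k$ and $\tilde W_k$ are mutually independent copies of $\hat W$ and $\tilde W$.*

Let $\mathbf x_*$ be any solution of $A\mathbf x_*=\mathbf b_R$, for instance $\mathbf x_{\rm LS}$. We consider initial guesses with

$$\mathbf x^{(0)}-\mathbf x_*\in\tilde{\mathcal S},\qquad\mathbf z^{(0)}-\mathbf b_N\in\hat{\mathcal S}. \tag{14}$$

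We also assume that a finite constant $\xi$ satisfies

$$E[\|\mathbf v\|_{\tilde W}^2]\le\xi\|\mathbf v\|_{\hat G^{-1}}^2\qquad\text{for all }\mathbf v\in\hat{\mathcal S}. \tag{15}$$

Whenever $E[\tilde W]$ is finite, we may take the constant of Reference 7, namely $\xi_{\rm ERRI}=\|\hat G^{1/2}E[\tilde W]\hat G^{1/2}\|$.

### 3.2 | Convergence analysis

**Theorem 2.** *Under (14) and (15), the ERRI iterates satisfy, for $k=1,2,\dots$,*

$$E[\|\mathbf x^{(k)}-\mathbf x_*\|_{\tilde G^{-1}}^2]\le\xi\Big(\sum_{j=0}^{k-1}\hat\rho^{\,k-j}\tilde\rho^{\,j}\Big)\|\mathbf z^{(0)}-\mathbf b_N\|_{\hat G^{-1}}^2+\tilde\rho^{\,k}\|\mathbf x^{(0)}-\mathbf x_*\|_{\tilde G^{-1}}^2 . \tag{16}$$

*Proof.* Since $A^T\mathbf b_N=0$, the vectors $\mathbf w^{(k)}=\mathbf z^{(k)}-\mathbf b_N$ obey (7) for $A^T$, with $\mathbf d^{(k)}=0$. By (15) and Lemma 1,

$$E[\|\mathbf w^{(j)}\|_{\tilde W_j}^2]\le\xi\,E[\|\mathbf w^{(j)}\|_{\hat G^{-1}}^2]\le\xi\hat\rho^{\,j}\|\mathbf w^{(0)}\|_{\hat G^{-1}}^2 .$$

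Since $\mathbf b=A\mathbf x_*+\mathbf b_N$, the vectors $\mathbf x^{(k)}-\mathbf x_*$ obey (7) for $A$, with $\mathbf d^{(k)}=-\mathbf w^{(k)}$. Inserting the last display into (8) gives (16). ∎

#### 3.2.1 | Discrete sampling

By (11), $\xi_{\rm ERRI}=\|(\tilde{\boldsymbol\Omega}\tilde D)^T\hat G^{1/2}\|^2$, while $\tilde\rho$ and $\hat\rho$ are the rates $\tilde\rho_d$ and $\hat\rho_d$ of Reference 7. With $\mathbf x_*=\mathbf x_{\rm LS}$, estimate (16) is therefore exactly inequality (25) in Theorem 3 of that paper.

The proof there invokes $\tilde V\succ0$ and $\hat V\succ0$, in which case (14) holds for all initial guesses. However, $\hat V$ has rank at most $n$ and is singular when $m>n$. Theorem 2 covers this case too. Suppose that $\tilde{\boldsymbol\Omega}^TA$ and $A\hat{\boldsymbol\Omega}$ have the same rank as $A$, so that $\tilde{\mathcal S}=\mathcal R(\tilde GA^T)$ and $\hat{\mathcal S}=\mathcal R(\hat GA)$. The usual choices $\mathbf x^{(0)}\in\mathcal R(A^T)$ and $\mathbf z^{(0)}\in\mathbf b+\mathcal R(A)$ then satisfy (14) whenever $\tilde G$ preserves $\mathcal R(A^T)$ and $\hat G$ preserves $\mathcal R(A)$. This includes $\hat G=I_m$ with arbitrary $\tilde G$ when $A$ has full column rank, and identity weights for any $A$.

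*Remark 1.* Reference 7 also writes the rate as the operator norm of $I-GV$ induced by $\|\cdot\|_{G^{-1}}$. This norm equals $\rho$ if $V\succ0$, and equals $1$ otherwise. Discarding the negative term in (5) proves Lemma 1 with rate $1$ on the whole space. Under this second reading, our proof gives (16) with $\xi=\xi_{\rm ERRI}$ for all weights and all initial guesses.

#### 3.2.2 | Gaussian sampling

Let the sketches be standard Gaussian, with $\tilde q\le m$ and $\hat q\le n$ columns. Lemma 2, applied to $A$ and $A^T$, gives

$$\tilde{\mathcal S}=\mathcal R(\tilde GA^T),\qquad\hat{\mathcal S}=\mathcal R(\hat GA),\qquad\tilde\rho\le1-\frac{\tilde q}{m\tilde\kappa},\qquad\hat\rho\le1-\frac{\hat q}{n\hat\kappa}.$$

The right side of (16) is nondecreasing in both rates. Under (14), we thus obtain Theorem 4 of Reference 7, whose rates are $1-1/(m\tilde\kappa)$ and $1-1/(n\hat\kappa)$. Full column rank is not required.

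*Remark 2.* If $\hat G=I_m$, then (15) holds with $\xi=1/\lambda_{\min}(A\tilde GA^T)$, even when $\xi_{\rm ERRI}$ is infinite. Indeed, any $\mathbf v\in\mathcal R(A)$ equals $A\mathbf y$ with $\mathbf y=\tilde GA^T(A\tilde GA^T)^\dagger\mathbf v$, and $\|\mathbf v\|_{\tilde W}^2\le\|\mathbf y\|_{\tilde G^{-1}}^2=\mathbf v^T(A\tilde GA^T)^\dagger\mathbf v$.

### 3.3 | The exact range of validity

The following result is not needed for Theorem 2. It shows that our hypotheses lose nothing. The space $\mathcal N(\hat V)$ is the $\hat G^{-1}$-orthogonal complement of $\hat{\mathcal S}$, so for any $\mathbf z^{(0)}$ we can write uniquely

$$\mathbf z^{(0)}-\mathbf b_N=\mathbf w+\mathbf h,\qquad\mathbf w\in\hat{\mathcal S},\quad\mathbf h\in\mathcal N(\hat V).$$

**Theorem 3.** *Let $\tilde W$ and $\hat W$ have the form (3), and assume (15). For arbitrary initial guesses, the following are equivalent.*

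*(i) The bound (16) holds for every $k$.*

*(ii) $\mathbf x^{(k)}\to\mathbf x_*$ in mean square.*

*(iii) $\mathbf x^{(0)}-\mathbf x_*\in\tilde{\mathcal S}$ and $\tilde W\mathbf h=0$ almost surely.*

*Proof.* By (9), $\hat WA^T\mathbf h=0$. Hence $\mathbf z^{(k)}-\mathbf h$ is the sequence (12) started from $\mathbf b_N+\mathbf w$.

If (iii) holds, this change of starting vector leaves every $\mathbf x^{(k)}$ unchanged. Theorem 2 and $\|\mathbf w\|_{\hat G^{-1}}\le\|\mathbf z^{(0)}-\mathbf b_N\|_{\hat G^{-1}}$ then give (i). Statement (i) implies (ii), because both rates are less than $1$.

Assume (ii). By (9), $\mathbf x^{(k)}$ stays in the closed set $\mathbf x^{(0)}+\tilde{\mathcal S}$, which must therefore contain $\mathbf x_*$. Next, (5) is an equality for (3). Together with $A^T\tilde WA\preceq\tilde G^{-1}$, it gives

$$\|\mathbf z^{(k)}-\mathbf b_N\|_{\tilde W_k}^2\le\|\mathbf x^{(k)}-\mathbf x_*\|_{\tilde G^{-1}}^2 .$$

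Write $\mathbf h=(\mathbf z^{(k)}-\mathbf b_N)-(\mathbf z^{(k)}-\mathbf h-\mathbf b_N)$, and estimate the second term by (15) and Lemma 1. We find

$$E[\|\mathbf h\|_{\tilde W}^2]\le2E[\|\mathbf x^{(k)}-\mathbf x_*\|_{\tilde G^{-1}}^2]+2\xi\hat\rho^{\,k}\|\mathbf w\|_{\hat G^{-1}}^2\longrightarrow0 .$$

Thus $\tilde W\mathbf h=0$, and (iii) holds. ∎

When their constants are finite, the bounds in Theorems 3 and 4 of Reference 7 tend to zero and so imply (ii). Consequently (iii), from which we have derived those bounds, covers every case in which they hold for all $k$.

## 4 | EXAMPLES

**Case 1: Failure of the unrestricted statement.** Take

$$A=\mathbf b=\mathbf z^{(0)}=\begin{pmatrix}1\\1\end{pmatrix},\quad\hat G=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad\tilde\Omega=\begin{pmatrix}1\\0\end{pmatrix},\quad\tilde G=\hat\Omega=1,\quad\mathbf x^{(0)}=0 .$$

Here $\tilde\Omega^TA$ has full row rank and $A\hat\Omega$ has full column rank, as Assumptions 1 and 2 of Reference 7 require. The initial guesses are also admissible there. Both rates vanish, so the right side of (16) is zero. Yet $\mathbf z^{(k)}=(1/3,-1/3)^T$ and $\mathbf x^{(k)}=2/3$ for all $k\ge1$, whereas $\mathbf x_{\rm LS}=1$. In the notation of Theorem 3, $\mathbf h=(1/3,-1/3)^T$ and $\tilde W\mathbf h\ne0$.

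**Case 2: Steps that are not projections.** Consider the averaged block method of Reference 9, for a matrix without zero rows or columns. Both weights are identities, and the rows and the columns are each partitioned into blocks. A row block $A_{\mathcal I,:}$ is chosen with probability $\|A_{\mathcal I,:}\|_F^2/\|A\|_F^2$, and

$$\tilde W=\alpha\,I_{:,\mathcal I}I_{:,\mathcal I}^T/\|A_{\mathcal I,:}\|_F^2 .$$

The matrix $\hat W$ is formed in the same way from column blocks.

Let $\beta$ be the largest value of $\|B\|^2/\|B\|_F^2$ over all row and column blocks $B$. If $0<\alpha\le1/\beta$, both matrices satisfy (4), and each has mean $\alpha/\|A\|_F^2$ times an identity. For $\mathbf x^{(0)}\in\mathcal R(A^T)$ and $\mathbf z^{(0)}\in\mathbf b+\mathcal R(A)$, Theorem 2 gives

$$E[\|\mathbf x^{(k)}-\mathbf x_{\rm LS}\|^2]\le\Big(1-\frac{\alpha\lambda_{\min}(A^TA)}{\|A\|_F^2}\Big)^{k}\Big(\|\mathbf x^{(0)}-\mathbf x_{\rm LS}\|^2+\frac{\alpha k}{\|A\|_F^2}\|\mathbf z^{(0)}-\mathbf b_N\|^2\Big).$$

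Single rows and columns with $\alpha=1$ give the bound for Du's method stated in Remark 1 of Reference 7. For general blocks, the factor $(1+\varepsilon)^k$ that Young's inequality introduces in Theorem 7 of Reference 9 does not arise. That theorem, on the other hand, allows $\alpha<2/\beta$ and can give a better rate for short steps.

## 5 | CONCLUSIONS

The noise error bounds for the RRI method and the convergence bounds for the ERRI method all follow from the expansion (5). The sampling rule enters only when the constants are evaluated, and orthogonality of the steps plays no part. The ERRI bound holds when the noise constant is finite and the initial errors satisfy (14). For sketches of the form (3) with a finite noise constant, it holds exactly when the iterates converge in mean square to the chosen least squares solution.
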